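# Reinforcement Learning with Relocatable Action Models When Types Are Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

A relocatable action model lets a learner share experience among states of the same type, provided that it can see the types. This paper studies types that are never seen. Each state has a fixed type, drawn independently from a distribution that depends on the state's percept. The learner knows the next-state function and observes outcomes. It knows neither the action model nor the link from percepts to types, which lies in a given finite class, and it has one life with no resets. For geometries with boundedly many moves and polynomial growth, such as grids, we give a learner whose discounted value comes within $\epsilon$, on average over time, of that of an agent who knows both unknowns. The number of steps needed is independent of the number of states and logarithmic in the size of the class. It is polynomial in the numbers of types, actions and outcomes, the effective horizon and $1/\epsilon$. Types need not be separated and moves need not be reversible. The general bound depends on the geometry through two parameters, and we show that neither can be removed. The guarantee concerns experience, not computation.

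## Introduction

Leffler, Littman, & Edmunds (2007) showed that the cost of exploration need not grow with the state space when states fall into a few types with shared dynamics. Their learner is told the type of every state. They proved that, without this information, reaching a goal can be as hard as in an unstructured environment. They closed by asking for efficient learners that acquire types from perceptual experience.

Related results make the types recoverable in some way. Types are visible (Brunskill *et al.* 2008), form separated clusters (Leffler *et al.* 2005), or are estimated from repeated visits (Asadi *et al.* 2019). Diuk, Li, & Leffler (2009) choose among candidate classifiers, one of which determines the type. A robot may have none of these advantages. Ice and wet pavement can look alike, and a robot that slides off a spot may be unable to get back and try its other actions. Good behavior then requires inference from the few outcomes seen at each place, and the rules of that inference must themselves be learned.

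With $n$ states and $k$ types, this is a partially observable problem with $k^n$ hidden configurations. Latent Markov decision processes can require experience exponential in the number of configurations (Kwon *et al.* 2021). Even for a single hidden type, redrawn in each episode of length $H$, the bound of Kwon *et al.* (2022) contains the term $\mathrm{poly}(k,H)^{\min(k,H)}$. Polynomial bounds for broader partially observable models use episodes and conditions on how well observations reveal the hidden state (Liu *et al.* 2022; Chen, Bai, & Mei 2023). Single-life results for arbitrary environment classes are asymptotic (Leike *et al.* 2016) or scale with the number of candidate models (Lattimore, Hutter, & Sunehag 2013).

Our main assumption is that types are independent given the percepts. Under it, we obtain a single-life bound that is independent of $n$ and, on grids, polynomial in the remaining parameters. The learner tests a model by performing two experiments in a row at the same state. The environment does not offer a second experiment, so the learner has to arrange one by reusing the ways in which it got back to the state during the first. Below, we define the problem, show what a bound must depend on, and then present and analyze the algorithm.

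## Background

We use the relocatable action model (RAM) representation of Sherstov & Stone (2005). It has a finite or countable state set $S$, a set $A$ of $m$ actions, a set $C$ of $k$ types and a set $O$ of $l$ outcomes. Taking action $a$ in state $s$ draws an outcome $o$ with probability $t(\kappa(s),a,o)$, pays $r(s,a,o)\in[0,1]$, and leads to $\eta(s,o)$. The discount factor is $\gamma<1$, and $\Lambda=1/(1-\gamma)$.

The learner knows $\eta$ and $r$ and observes states and outcomes. Sensor readings and type-dependent rewards with finitely many values can be made part of the outcome.

### A Decomposition with Hidden Types

We replace the known type function by two other functions:

- $\phi:S\to X$ is the *percept function*. It is known and arbitrary. It is constant for a robot with no camera.
- $w:X\to\Pr(C)$ is the *type model*. It is unknown.

Before the first step, each $\kappa(s)$ is drawn independently from $w(\phi(s))$. It never changes and is never shown. A *model* is a pair $\theta=(w,t)$. The true model $\theta^*=(w^*,t^*)$ belongs to a known finite set $\Theta$. Corollary 1 removes the finiteness restriction on $t$.

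A *letter* is a pair $z=(a,o)$, and a *word* is a sequence of letters. Write $p^\theta_c(x)$ for the product of $t(c,z)$ over the letters of $x$. The *record* of a state is the word of actions taken and outcomes seen there. Its *view* $\beta$ is its percept together with its record.

Given a history that is possible under $\theta$, the types remain independent. A state with view $\beta$ has type $c$ with probability $w_\beta(c)$, proportional to its prior probability times $p_c^\theta(\text{record})$. Put
$$P_{\theta,\beta}(x)=\sum_c w_\beta(c)\,p_c^\theta(x).$$
Apart from the agent's own random choices, the probability of any continuation is a product over states of $P_{\theta,\beta}(x)$, where $x$ is the word newly written at the state. If a record is impossible under $\theta$, we take $w_\beta$ to be uniform. Each model then predicts the next outcome after every history, and has a policy that is optimal from every history.

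### Measuring Performance

Let $\mathcal H_j$ be the history at timestep $j$, including the learner's random choices. Let $V^{\mathcal A}(\mathcal H_j)$ be the learner's expected discounted reward from then on. Let $V^*(\mathcal H_j)$ be the best value attainable from that history by an agent who knows $\theta^*$ but is not shown $\kappa$. Define
$$\mathrm{Loss}(T)=\sum_{j=0}^{T-1}\mathbb E\big[V^*(\mathcal H_j)-V^{\mathcal A}(\mathcal H_j)\big].$$
As in Kakade (2003), the learner is judged from its current situation. The expected number of these timesteps at which it is not $\epsilon'$-optimal is at most $\mathrm{Loss}(T)/\epsilon'$. If $w^*$ is deterministic, $V^*$ is the usual optimal value function.

We use two standard facts about total variation distance.

**Conditioning.** If $P$ and $P'$ are laws of a pair $(U,Y)$, then
$$\mathbb E_{U\sim P}\,\mathrm{TV}\big(P(\cdot|U),P'(\cdot|U)\big)\le2\,\mathrm{TV}(P,P').$$

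**Coupling.** The distance between two sequential processes is at most $\sum_\xi M(\xi)\,\mathrm{TV}_\xi$. Here $\xi$ ranges over partial trajectories, $M(\xi)$ is the product over its steps of the smaller of the two step probabilities, and $\mathrm{TV}_\xi$ is the distance between the laws of the next step. This follows by coupling each step maximally.

## Learning Problems and Analysis

Two properties of the geometry $(S,\eta,\phi)$ will matter.

Outcomes $o$ and $o'$ are the same *move* if $\eta(\cdot,o)=\eta(\cdot,o')$. Let $g$ be the number of moves. The usual grid has $g=5$, however many sensor readings the outcomes carry.

For a horizon $H$, let $B$ bound, over all histories, the number of distinct views among the states reachable within $H$ steps. A planar grid has $B\le(2H+1)^2$, and any geometry of polynomial growth has $B=\mathrm{poly}(H)$. A geometry with no percepts and no cycles except self-loops has $B\le2$, however quickly it branches.

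We first show that both parameters are needed.

**Example Dynamics.** Our first two examples are endless sequences of copies of a combination lock. Every step pays $1/2$, except for *bets*, which pay 0 or 1. There are $Z$ models, one for each secret combination, and $\Lambda=8d$ for an integer $d\ge2$. Both examples have the following properties.

1. From any history, an agent who knows the secret can win a bet within $3d$ steps, without making unfavorable bets.
2. Until the learner tries the secret, its observations follow a null law that does not depend on the secret. Under that law bets are fair, and each step tries at most one combination.

The first property gives $V^*\ge\Lambda/2+\gamma^{3d}/2\ge\Lambda/2+1/4$. By the second, with a uniformly random secret, the learner's expected reward at timestep $j$ is at most $1/2+(j+1)/Z$. Hence, for every learner and some secret,
$$\mathrm{Loss}(T)\ge T/8\qquad\text{whenever }\Lambda(T+\Lambda)\le Z/8. \tag{1}$$

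**Many Views.** Let the lock be a binary tree of depth $d$, a standard hard instance. The percept is the position in the tree. There are two actions. An outcome reports the action, which selects a child, and a bit. The bit is fair in black states and always 1 in white states. One secret leaf is white and all other states are black. A step at a leaf is a bet that pays the bit and leads to the next copy.

Here $k=m=g=2$, $l=4$, $Z=2^d$ and $B<2^{d+1}$. By (1), learning takes $\Omega(B/\log B)$ steps.

**Many Moves.** This example has no percepts. Let $F=\mathbb F_2^d$. A *probe* is a pair $(h,y)$ with $1\le h\le d$ and $y\in F$. The secret is $(y_1^*,\dots,y_d^*)\in F^d$. A type is a uniformly random triple $(u,v,v')\in F^3$ in which $u$ has even parity. Probe $(h,y)$ returns the bit $u_h$ if $y=y_h^*$, and $v_h+\langle v',y\rangle$ otherwise. An action is a probe and a guessed bit. An outcome is the probe and the returned bit.

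The lock is a tree of depth $d-1$ in which a probe with label $y$ leads to child $y$. At leaf $(y_1,\dots,y_{d-1})$, the probes $(h,y_h)$ are self-loops, and all other probes lead to the next copy. A probe $(d,y)$ at a leaf is a bet, won if the guess is right. Thus $B\le2$. An informed agent walks to the secret leaf, reads $u_1,\dots,u_{d-1}$ and bets on $u_d$.

Under the null law, distinct probes at a state return independent fair bits, and repeated probes repeat their answers. To verify the second property, observe that a state receives at most one distinct probe for each $h$, except that one value of $h$ may have two. Suppose the linear forms of a nonempty set of these probes sum to zero. To cancel $v$, the nonsecret probes in the set must be absent or form a single pair $(h,y),(h,y')$. Such a pair leaves the nonzero form $\langle v',y+y'\rangle$. So the set contains only secret probes, and it must contain all $d$ of them. A state that is probed at every $h$ has exactly one distinct probe for each, so it tries one combination.

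Now $k,m,l\le8^d$, while $Z=2^{d^2}$. By (1), no learning time polynomial in $k,m,l,\Lambda,B$ and $\log|\Theta|$ holds for all geometries.

**Mistakes That Do Not Stop.** Finally, a bound on the loss that is polylogarithmic in $|\Theta|$ must grow with $T$. The argument is that of apple tasting (Helmbold, Littlestone, & Long 2000). Take $\gamma=0$ and a one-way chain that begins with $Z$ stretches of $Z$ states, each stretch having its own percept. At most one stretch is white. A safe action pays $1/2$. A risky action pays 1 on white states and 0 on black ones. Let $T=Z^2$.

If the learner takes a risk in more than $Z/2$ stretches on average when all are black, it loses at least $Z/4$. Otherwise it avoids all risk in some stretch with probability at least $1/2$, and it loses at least $Z/4$ when that stretch is white. Thus $\mathrm{Loss}(T)\ge\sqrt T/4$ for some model, although $\log|\Theta|=O(\log T)$.

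## Algorithm

Fix $\epsilon\in(0,1)$ and $H=2\lceil9\Lambda^2/\epsilon\rceil$. At a given history, let $\mathrm{dist}_h(\theta,\theta')$ be the largest total variation distance between the two models' laws for the next $h$ outcomes, over deterministic policies. Write $\mathrm{dist}=\mathrm{dist}_H$. The algorithm works in rounds and keeps a distribution $q$ on $\Theta$. Within a round, time is counted from its start.

**Proposals.** Draw $\theta$ and $\tilde\theta$ independently from $q$. Let $\pi$ attain $\mathrm{dist}(\theta,\tilde\theta)$, breaking ties symmetrically in the pair. Draw $\iota$ uniformly from $\{1,\dots,H\}$. The triple $(\theta,\pi,\iota)$ is a *proposal*. Its *marked state* is the $\iota$th distinct state that $\pi$ occupies at times $0,\dots,H-1$, if there is one.

**Return Strategies.** Suppose $\pi$ takes a step at the marked state $s$. The trajectory up to and including that step defines a *return strategy*. It starts where the step landed and acts as $\pi$ would after that trajectory. It succeeds on reaching $s$, and fails if this has not happened by time $H-1$ on $\pi$'s clock.

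A return strategy never acts at $s$. It can be used again after any step at $s$ that makes the same move. Given $\kappa$, its success probability is the same at every use.

**The Test.** Draw independent proposals $(\theta,\pi,\iota)$ and $(\theta',\pi',\iota')$, and draw $h$ uniformly from $\{0,\dots,H-1\}$. Follow $\pi$ until the agent stands on the marked state $s$ and has acted there $h$ times in this round. Abort if this does not happen by time $H-1$. Then toss a fair coin.

- On heads, take one uniformly random action and stop.
- On tails, simulate $\pi'$ in model $\theta'$, starting from the history at the beginning of the round. Each of the first $h$ times that the simulation acts at its own marked state, take that action at $s$ in the real world and give the real outcome to the simulation. Then go back to $s$ using the first return strategy, among those collected while following $\pi$, that belongs to the same move and has been reused fewer than twice. Abort if there is none, if it fails, or if the simulation reaches time $H$ too soon.

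> **Algorithm 1:** RAM-Replay.
>
> **Constants:** horizon $H$, test probability $p_0$, bonus weight $\lambda$.
>
> Set $q$ to be uniform on $\Theta$, and repeat:
>
> 1. For each $\theta$ with $q(\theta)>0$, set $b(\theta)=\mathbb E_{\theta'\sim q}\,\mathrm{dist}(\theta,\theta')$.
> 2. With probability $1-p_0$, draw $\theta\sim q$ and follow its optimal policy for $H/2$ steps. Otherwise, run the test and pad it with arbitrary actions to $H^2$ steps.
> 3. Let $\ell(\theta)$ be the product of $\theta$'s predicted probabilities for the real outcomes of this round. Multiply $q(\theta)$ by $e^{\lambda b(\theta)}\sqrt{\ell(\theta)}$ and normalize.

The update is a form of optimistic posterior sampling (Zhang 2022; Agarwal & Zhang 2022). Its bonus aims at accurate prediction under every policy, a goal studied by Chen, Mei, & Bai (2022). The constants, which we have not optimized, are
$$\epsilon_1=\frac{\epsilon}{24\Lambda},\qquad p_0=\frac{\epsilon}{6H\Lambda},\qquad \alpha=\frac{\epsilon_1}{4H^2},\qquad Q=H(2+\log_2H)^g,$$
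$$\delta=\Big(\frac{\epsilon_1}{24Bk^2m^2lQH^2}\Big)^4,\qquad \Gamma=\frac{\alpha^2\delta}{16mH^2},\qquad\lambda=\frac{p_0\Gamma^2}{6}.$$

**Theorem 1** *Consider a RAM environment with known next-state and reward functions, observed outcomes, and hidden types that are independent given the percepts. Suppose it has $g$ moves and at most $B$ views within $H=2\lceil9\Lambda^2/\epsilon\rceil$ steps, and its model lies in the finite set $\Theta$. Then, for every $T$, RAM-Replay satisfies*
$$\mathrm{Loss}(T)\le\epsilon T+K\ln(2|\Theta|),$$
*where*
$$K=2H\Lambda/\lambda\le(kmlBH)^{O(1)}\,(2+\log_2H)^{8g}.$$
*The exponent $O(1)$ is an absolute constant.*

The next three sections contain the proof.

## Analysis at a Single State

A *protocol* is a function $\sigma$ from words of length less than $H$ to $[0,1]$ such that
$$\sum_a\max_o\sigma\big(x(a,o)\big)\le\sigma(x)\qquad\text{for }|x|\le H-2.$$
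One can think of $\sigma(x)$ as the probability that, if the state supplies the outcomes of $x$, the agent takes the actions of $x$ and is then back at the state. Averages of protocols are protocols. For every type of every model,
$$\sigma(xz)\le\sigma(x),\qquad\sum_z\sigma(xz)\,t(c,z)\le\sigma(x),\qquad\sum_{|x|=h}\sigma(x)\,p_c^\theta(x)\le1. \tag{2}$$

The *class* $[x]$ of a word consists of its length and, for each move, the number of binary digits in the number of times that move occurs. Zero has no digits. There are at most $Q$ classes. If $[x]=[y]$, each move occurs at most twice as often in $y$ as in $x$. Given $[x]$ and $z$, there are at most two possibilities for $[xz]$.

In this section the view is fixed and omitted from the notation. Let $\mathbf p(x)=(p_c^{\theta^*}(x))_c\in\mathbb R^k$ and $\Delta_\theta=P_\theta-P_{\theta^*}$. All random objects take finitely many values.

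The first lemma is a version of the usual decoupling argument (Russo & Van Roy 2016; Zhang 2022).

**Lemma 1** *Let $(\rho,v)$ be a random pair, where $\rho\ge0$ is a function on a finite set of words with $\sum_x\rho(x)\|\mathbf p(x)\|_1\le k$, and $\|v\|_\infty\le U$. Put $\bar\rho=\mathbb E\rho$. Then*
$$\mathbb E\sum_x\rho(x)\,|\langle v,\mathbf p(x)\rangle|\le k\Big(U\,\mathbb E\sum_x\bar\rho(x)\,|\langle v,\mathbf p(x)\rangle|\Big)^{1/2}.$$

**Proof.** Discard words with $\mathbf p=0$ or $\bar\rho=0$. Let $G=\sum_x\bar\rho\,\mathbf p\mathbf p^\top/\|\mathbf p\|_1$, with pseudoinverse $G^+$. Every remaining $\mathbf p$ lies in the range of $G$, so $\langle v,\mathbf p\rangle^2\le(v^\top Gv)(\mathbf p^\top G^+\mathbf p)$. By Cauchy–Schwarz, the square of the left side is at most
$$\Big(\mathbb E\sum_x\rho\,\|\mathbf p\|_1\,v^\top Gv\Big)\Big(\sum_x\bar\rho\,\frac{\mathbf p^\top G^+\mathbf p}{\|\mathbf p\|_1}\Big)\le k\,\mathbb E[v^\top Gv]\cdot\mathrm{rank}(G).$$
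Finally, $\mathrm{rank}(G)\le k$ and $v^\top Gv\le U\sum_x\bar\rho\,|\langle v,\mathbf p\rangle|$. ∎

Define
$$\mathrm{err}(\theta,\sigma)=\sum_x\sigma(x)\sum_z|\Delta_\theta(xz)|.$$
The next lemma bounds a model's error under a protocol that may be tailored to it, using only tests based on the average protocol.

**Lemma 2** *Let $(\theta,\sigma)$ be a random model and protocol, and let $\mu=\mathbb E\sigma$. Put*
$$D(\theta)=\mathrm{err}(\theta,\mu)+\sum_{[x]=[y]}\mu(x)\mu(y)\,|\Delta_\theta(xy)|.$$
*If $\mathbb ED(\theta)\le\delta\le1$, then $\mathbb E\,\mathrm{err}(\theta,\sigma)\le6k^2m^2lQH\,\delta^{1/4}$.*

**Proof.** We use $\tau$ for the types of $\theta$, with weights $w_\tau$ and action model $t$, and $c$ for the true types, with weights $w_c^*$.

*Step 1: each type of $\theta$ is close to a combination of true types.* Fix $\theta$, $\tau$ and a class $\nu$. For $\psi:\nu\to[-1,1]$, let
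$$I_\tau=\sum_{x\in\nu}\mu(x)\psi(x)p_\tau^\theta(x),$$
and define $I_c^*$ in the same way from $\theta^*$. Since $p^\theta_\tau(xy)=p^\theta_\tau(x)p^\theta_\tau(y)$,
$$\sum_{\tau'}w_{\tau'}I_{\tau'}^2-\sum_cw_c^*(I_c^*)^2=\sum_{x,y\in\nu}\mu(x)\mu(y)\psi(x)\psi(y)\Delta_\theta(xy)\le D(\theta).$$
The terms of the first sum are nonnegative. Hence $(w_\tau I_\tau)^2\le\max_c(I_c^*)^2+D(\theta)$. By the minimax theorem,
$$\min_{\|u\|_1\le1}\sum_{x\in\nu}\mu(x)\,\big|w_\tau p_\tau^\theta(x)-\langle u,\mathbf p(x)\rangle\big|=\max_\psi\Big(w_\tau I_\tau-\max_c|I_c^*|\Big)\le\sqrt{D(\theta)}.$$
Let $u_{\tau,\nu}$ be a minimizer, and put $e_\tau(x)=w_\tau p_\tau^\theta(x)-\langle u_{\tau,[x]},\mathbf p(x)\rangle$. Then
$$\sum_{x\in\nu}\mu(x)|e_\tau(x)|\le\sqrt{D(\theta)}. \tag{3}$$
For the empty word, choose $u=(w_\tau,0,\dots,0)$, so that its error is zero.

*Step 2: the errors stay small under $\sigma$.* Fix $\tau$ and a triple $(\nu,z,\nu')$. For words with $[x]=\nu$ and $[xz]=\nu'$,
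$$e_\tau(xz)=t(\tau,z)\,e_\tau(x)+\langle v,\mathbf p(x)\rangle, \tag{4}$$
where $v_c=t(\tau,z)u_{\tau,\nu}(c)-t^*(c,z)u_{\tau,\nu'}(c)$. Thus $\|v\|_\infty\le2$. By (2), (3) and (4), the sum of $\mu(xz)|\langle v,\mathbf p(x)\rangle|$ over these words is at most $2\sqrt{D(\theta)}$. Lemma 1, with $\rho(x)=\sigma(xz)$, gives
$$\mathbb E\sum_x\sigma(xz)\,|\langle v,\mathbf p(x)\rangle|\le2k\delta^{1/4}.$$

By (4) and the middle inequality of (2), the quantity $\sum_{|x|=h}\sigma(x)|e_\tau(x)|$ grows from one length to the next by at most the sum of the corresponding terms $\sigma(xz)|\langle v,\mathbf p(x)\rangle|$. There are at most $2mlQ$ triples altogether, so its expectation never exceeds $4kmlQ\delta^{1/4}$. Summing over lengths and types,
$$\mathbb E\sum_\tau\sum_x\sigma(x)|e_\tau(x)|\le4k^2mlQH\delta^{1/4}. \tag{5}$$

*Step 3: the last letter.* Fix $\nu$ and $z$. For $x\in\nu$,
$$\Delta_\theta(xz)=\sum_\tau t(\tau,z)\,e_\tau(x)+\langle v',\mathbf p(x)\rangle,$$
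where $v'_c=\sum_\tau t(\tau,z)u_{\tau,\nu}(c)-w_c^*t^*(c,z)$. Here $\|v'\|_\infty\le2k$, and
$$\mathbb E\sum_{x\in\nu}\mu(x)|\langle v',\mathbf p(x)\rangle|\le\delta+k\sqrt\delta\le2k\sqrt\delta.$$
Lemma 1 bounds the same expression, with $\sigma$ in place of $\mu$, by $2k^2\delta^{1/4}$. Sum over the at most $mlQ$ pairs $(\nu,z)$. Since $\sum_zt(\tau,z)=m$, the terms involving $e_\tau$ contribute at most $m$ times (5). The two contributions give the claimed bound. ∎

## Analysis of the Test

Fix the history at the start of a round. Views in this section are those at that moment. Every model in the support of $q$ considers this history possible. Let $\mathcal T_\theta$ be the law of the test's transcript, including the learner's random choices, when the real outcomes follow $\theta$.

**Lemma 3** *If $\mathbb E_{\theta\sim q}\,\mathrm{TV}(\mathcal T_\theta,\mathcal T_{\theta^*})\le\Gamma$, then $\mathbb E_{\theta,\theta'\sim q}\,\mathrm{dist}(\theta,\theta')\le\epsilon_1$.*

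**Proof.** The way in which a policy probes one state depends on the dynamics of the other states, and the models disagree about those too. We therefore keep only the part of the protocol that is common to $\theta$ and $\theta^*$. We also discard trajectories whose returns were too lucky to repeat.

*Step 1: the protocols.* Fix a proposal $\omega=(\theta,\pi,\iota)$. Let $\Xi(x)$ be the set of trajectories of $\pi$, of at most $H-1$ steps, that end on the marked state and have written the word $x$ there. No member of $\Xi(x)$ extends another. Call the steps taken at other states *outside steps*. For $\xi\in\Xi(x)$, define:

- $P_\theta^-(\xi)$, the product of $\theta$'s predicted probabilities over the outside steps;
- $P_\kappa^-(\xi)$, the product of $t^*(\kappa(s'),a,o)$ over the outside steps $(s',a,o)$;
- $\mathrm{acc}(\xi)$, the product over the outside steps of the ratio of $\theta$'s prediction to $\theta^*$'s, with each ratio capped at 1 and taken to be 1 if its denominator vanishes;
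- $R_\kappa(\xi)$, the product of the success probabilities, given $\kappa$, of the $|x|$ return strategies in $\xi$.

Let $\mathbb E_\kappa$ refer to the true posterior at the start of the round. Then $\mathbb E_\kappa P_\kappa^-=P_{\theta^*}^-$. Moreover, $\mathrm{acc}\cdot P_{\theta^*}^-$ is the product of the smaller predictions over the outside steps, so it is at most $P_\theta^-$. Neither $P_\kappa^-(\xi)$ nor $R_\kappa(\xi)$ depends on the type of the marked state.

Let $\Xi_\beta(x)$ be the part of $\Xi(x)$ in which the marked state has view $\beta$. Define
$$\sigma_{\omega,\beta}(x)=\sum_{\xi\in\Xi_\beta(x)}\mathrm{acc}(\xi)\;\mathbb E_\kappa\big[P_\kappa^-(\xi)\,\mathbf 1\{R_\kappa(\xi)\ge\alpha\}\big],\qquad\hat\sigma_\omega(x)=\sum_{\xi\in\Xi(x)}P_\theta^-(\xi).$$
Thus $\sigma_{\omega,\beta}\le\hat\sigma_\omega$.

The function $\sigma_{\omega,\beta}$ is a protocol. Its value on the empty word is at most the probability of reaching the marked state. Each member of $\Xi_\beta(x(a,o))$ extends a unique $\xi\in\Xi_\beta(x)$ at which $\pi$ chooses $a$. For fixed $o$, the values of $P_\kappa^-$ on these extensions sum to at most $P_\kappa^-(\xi)$. Finally, $\mathrm{acc}$ and $R_\kappa$ cannot increase under extension.

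Put $\mu_\beta=\mathbb E_\omega\sigma_{\omega,\beta}$. Write $\Delta_{\theta,\beta}$, $\mathrm{err}_\beta$ and $D_\beta$ for the quantities of Lemma 2 at view $\beta$.

*Step 2: little is discarded.* Let $P_\kappa(\xi)$ be the true probability of the whole trajectory given $\kappa$. Summing over trajectories of positive probability, we have, for every $h$,
$$\sum_{|x|=h}\ \sum_{\xi\in\Xi(x)}\frac{P_\kappa(\xi)}{R_\kappa(\xi)}\le1.$$
This follows by induction on $h$. After a further step at the marked state, the total probability of the paths that return is exactly the new factor in $R_\kappa$, and the probabilities of that step's outcomes sum to one.

Consequently, the trajectories in this sum with $R_\kappa<\alpha$ have total probability at most $\alpha$. Average over $\kappa$, using the independence of the marked state's type from the others:
$$\sum_\beta\sum_{|x|=h}\ \sum_{\xi\in\Xi_\beta(x)}P_{\theta^*,\beta}(x)\;\mathbb E_\kappa\big[P_\kappa^-(\xi)\,\mathbf 1\{R_\kappa(\xi)<\alpha\}\big]\le\alpha. \tag{6}$$

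*Step 3: disagreement reduces to errors at single states.* Let $\mathcal P_\theta^\pi$ be the law of $H$ steps of $\pi$ under $\theta$. Apply the coupling bound to $\mathcal P_\theta^\pi$ and $\mathcal P_{\theta^*}^\pi$. Each partial trajectory belongs to $\Xi_\beta(x)$ for exactly one choice of $\iota$, $\beta$ and $x$, namely the choice that marks its last state. For this choice,
$$M(\xi)\le\mathrm{acc}(\xi)\,P_{\theta^*}^-(\xi)\,\min\{P_{\theta,\beta}(x),P_{\theta^*,\beta}(x)\}.$$
If $\pi$ next takes action $a$, the triangle inequality gives
$$\min\{P_{\theta,\beta}(x),P_{\theta^*,\beta}(x)\}\,\mathrm{TV}_\xi\le\tfrac12|\Delta_{\theta,\beta}(x)|+\tfrac12\sum_o|\Delta_{\theta,\beta}(x(a,o))|\le\sum_z|\Delta_{\theta,\beta}(xz)|.$$

Split $P_{\theta^*}^-=\mathbb E_\kappa P_\kappa^-$ according to whether $R_\kappa\ge\alpha$. Use the last display where it is, and (6) where it is not. There are $H^2$ pairs $(\iota,h)$, so
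$$\mathrm{TV}(\mathcal P_\theta^\pi,\mathcal P_{\theta^*}^\pi)\le H^2\alpha+\sum_{\iota,\beta}\mathrm{err}_\beta\big(\theta,\sigma_{(\theta,\pi,\iota),\beta}\big).$$
By the triangle inequality and the symmetric choice of $\pi$,
$$\mathbb E\,\mathrm{dist}(\theta,\theta')\le2H^2\alpha+2H\sum_\beta\mathbb E_\omega\,\mathrm{err}_\beta(\theta,\sigma_{\omega,\beta}). \tag{7}$$

*Step 4: the test controls $D_\beta$.* Fix a model $\vartheta$ in the support of $q$. Let $\mathcal M_\vartheta$ be the law of the test when outcomes at the real marked state $s$ follow $\vartheta$ and all other real outcomes follow $\theta^*$. This is well defined because $s$ is identified before the test acts there. Note that $\mathcal M_{\theta^*}=\mathcal T_{\theta^*}$.

Consider the event that $s$ has view $\beta$, the first stage is completed with word $x$, the coin shows tails, and the second stage is completed with word $y$. By the product form of trajectory probabilities, its probability under $\mathcal M_\vartheta$ is $J\cdot P_{\vartheta,\beta}(xy)$, where $J$ does not depend on $\vartheta$.

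Suppose $[x]=[y]$. Then the supply of return strategies suffices for $y$. Given $\kappa$ and the first-stage trajectory $\xi$, all the required returns succeed with probability at least $R_\kappa(\xi)^2$, since no strategy is reused more than twice. Independently, the simulation of the second proposal $\omega'$, when supplied with the outcomes of $y$, requests the actions of $y$ with probability at least $\hat\sigma_{\omega'}(y)$. Therefore
$$J\ge\frac1{2H}\,\mathbb E_\omega\Big[\sum_{\xi\in\Xi_\beta(x)}\mathbb E_\kappa\big[P_\kappa^-(\xi)R_\kappa(\xi)^2\big]\Big]\;\mathbb E_{\omega'}\hat\sigma_{\omega'}(y)\ge\frac{\alpha^2}{2H}\,\mu_\beta(x)\mu_\beta(y).$$

Likewise, the event with view $\beta$, first word $x$, heads and last letter $z$ has probability $J'\cdot P_{\vartheta,\beta}(xz)$, where $J'\ge\mu_\beta(x)/(2Hm)$ does not depend on $\vartheta$. All these events are disjoint, so
$$\sum_\beta D_\beta(\vartheta)\le\frac{4Hm}{\alpha^2}\,\mathrm{TV}(\mathcal M_\vartheta,\mathcal T_{\theta^*}).$$

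The two processes on the right differ only at the at most $2H$ actions taken at $s$. By coupling, their distance is at most the sum, over these actions, of the expected distance under $\mathcal T_{\theta^*}$ between the two predictions. Each term is at most $2\,\mathrm{TV}(\mathcal T_\vartheta,\mathcal T_{\theta^*})$. To see this, apply the conditioning bound with $U$ the transcript up to that action and $Y$ its outcome, using a dummy outcome if the action never occurs. Hence
$$\mathbb E_{\vartheta\sim q}\sum_\beta D_\beta(\vartheta)\le16mH^2\Gamma/\alpha^2=\delta.$$

The model in a proposal has law $q$, so Lemma 2 applies to each of the at most $B$ views. By (7),
$$\mathbb E\,\mathrm{dist}(\theta,\theta')\le2H^2\alpha+12Bk^2m^2lQH^2\delta^{1/4}=\epsilon_1.\qquad∎$$

## Proof of Theorem 1

**Prediction Error.** Let $q_i$, $b_i$ and $\ell_i$ refer to round $i$, and condition on the history at its start. Put
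$$\chi(\theta)=1-\mathbb E\sqrt{\ell_i(\theta)/\ell_i(\theta^*)}.$$
The learner's random choices cancel in the likelihood ratio. So $\chi(\theta)$ is the squared Hellinger distance, normalized to $[0,1]$, between the laws of the round under $\theta$ and $\theta^*$. That distance is at least half the squared total variation distance and is not decreased by padding. The test is run with probability $p_0$, so
$$\chi(\theta)\ge\tfrac12p_0\,\mathrm{TV}(\mathcal T_\theta,\mathcal T_{\theta^*})^2.$$

If the hypothesis of Lemma 3 holds, then $\mathbb E_{q_i}b_i\le\epsilon_1$. If it fails, then $\mathbb E_{q_i}\chi\ge p_0\Gamma^2/2=3\lambda$. Since $b_i\le1$, in both cases
$$\lambda\,\mathbb E_{q_i}b_i\le\lambda\epsilon_1+\tfrac13\,\mathbb E_{q_i}\chi. \tag{8}$$

Now use the update rule, the inequality $\ln y\le y-1$, and the bounds $1/3\le e^{u}\le1+u+u^2$ for $|u|\le1$:
$$\begin{aligned}
\mathbb E\ln\frac{q_i(\theta^*)}{q_{i+1}(\theta^*)}
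&\le\mathbb E_{\theta\sim q_i}\Big[e^{\lambda(b_i(\theta)-b_i(\theta^*))}\big(1-\chi(\theta)\big)\Big]-1\\
&\le\lambda\,\mathbb E_{q_i}b_i-\lambda b_i(\theta^*)+\lambda^2-\tfrac13\,\mathbb E_{q_i}\chi\\
&\le2\lambda\epsilon_1-\lambda b_i(\theta^*).
\end{aligned}$$
The last line uses (8) and $\lambda\le\epsilon_1$. Over $N$ rounds, the logarithms telescope to at least $-\ln|\Theta|$. Therefore
$$\sum_{i\le N}\mathbb E\,b_i(\theta^*)\le2\epsilon_1N+\frac{\ln|\Theta|}{\lambda}. \tag{9}$$

**From Prediction to Value.** Let $L=H/2$, and consider a round that follows the optimal policy of a sampled model $\theta$. At any history, the values of a policy under $\theta$ and $\theta^*$ differ by at most $\Lambda(\mathrm{dist}_L(\theta,\theta^*)+\gamma^L)$. So the optimal policy of $\theta$ is within twice this amount of $V^*$. When $u$ steps of the round remain, the learner's value is within $\Lambda\gamma^u$ of that policy's value.

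Fix a time within the round. Consider the policy that follows the learner until then and continues with a policy attaining $\mathrm{dist}_L$. It takes at most $H$ steps. By conditioning, the expected value of $\mathrm{dist}_L(\theta,\theta^*)$ at that time is at most twice $\mathrm{dist}(\theta,\theta^*)$ at the start of the round.

Since $L\gamma^L\le\sum_{u=1}^L\gamma^u\le\Lambda$, the expected loss in such a round, averaged over $\theta\sim q_i$, is at most
$$3\Lambda^2+4L\Lambda\,b_i(\theta^*).$$
A test round loses at most $H^2\Lambda$.

Every term of the loss is nonnegative, and the first $T$ timesteps lie within the first $N=\lceil T/L\rceil$ rounds. By (9),
$$\mathrm{Loss}(T)\le N\big(3\Lambda^2+p_0H^2\Lambda+8L\Lambda\epsilon_1\big)+\frac{4L\Lambda\ln|\Theta|}{\lambda}.$$
Each of the three terms in parentheses is at most $\epsilon L/3$. The total is therefore at most $\epsilon T+\epsilon L+K\ln|\Theta|\le\epsilon T+K\ln(2|\Theta|)$.

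Finally, $\Lambda$ and $1/\epsilon$ are at most $H$, and $Q$ enters $1/\lambda$ to the eighth power. This gives the stated bound on $K$. ∎

## Grid Worlds

We now let the action model be arbitrary, so that the only modeling knowledge about types is a class of candidate type models.

**Corollary 1** *In the setting of Theorem 1, suppose instead that $t^*$ is arbitrary and $w^*$ lies in a known finite class $W$. For each $T$ there is a learner with*
$$\mathrm{Loss}(T)\le\epsilon T+K\cdot O\big(\ln(2|W|)+kml\ln(2lT\Lambda)\big).$$
*If $X$ is finite, $w^*$ may also be arbitrary, with $k|X|\ln(2kT\Lambda)$ in place of $\ln(2|W|)$.*

*In particular, consider a planar grid with the usual five moves, finite or infinite, and with any layout of percepts. An average loss of at most $\epsilon$ is achievable whenever*
$$T\ge\mathrm{poly}(k,m,l,\Lambda,1/\epsilon)\cdot\ln(2|W|).$$
*The same holds for every family of geometries with bounded $g$ and $B=\mathrm{poly}(H)$.*

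**Proof.** Put $\zeta=1/(4T\Lambda(T+\Lambda))$. Build $\Theta$ by restricting each unknown distribution to a $\zeta$-net in total variation. For distributions on $l$ points, such a net has size at most $(2+l/\zeta)^l$. This gives the stated bounds on $\ln|\Theta|$. Run RAM-Replay on $\Theta$, acting arbitrarily if all its models become impossible.

Let $\theta^\circ\in\Theta$ approximate $\theta^*$. Couple the two environments, drawing each type when its state is first visited. Under any strategy, they diverge by timestep $j$ with probability at most $2\zeta(j+1)$. So the expected discounted rewards from any timestep $j<T$ differ by at most $2\zeta\Lambda(T+\Lambda)$.

This bound applies to $\mathbb EV^{\mathcal A}(\mathcal H_j)$. It also applies to $\mathbb EV^*(\mathcal H_j)$, which is the supremum of that reward over strategies that copy the learner for $j$ steps. Thus the losses under $\theta^*$ and $\theta^\circ$ differ by at most 1, and Theorem 1 applies to $\theta^\circ$.

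For the last two claims, $K$ is polynomial in $k,m,l,\Lambda$ and $1/\epsilon$. Apply the first claim with $\epsilon/2$. ∎

This result is consistent with the lower bound of Leffler, Littman, & Edmunds (2007). Their bound counts the steps needed to locate one exceptional state. Ours compares the learner's discounted value with that of an agent who knows the model but must also discover whatever the percepts do not reveal about each state.

## Conclusion

Relocatable action models can be learned at a cost independent of the number of states even when types are never observed. The result assumes a known next-state function, observed outcomes, and types that are independent given the percepts. With boundedly many moves and polynomially many nearby views, the cost is polynomial. The learner needs no resets, no separation between types and no guarantee that it can return to a state. A policy can exploit a state's type over many visits only if it has ways of getting back, and the learner can reuse those ways to test its model.

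The polynomial has high degree, and Algorithm 1 requires enumeration of models and exact planning under partial observability. We make no claim that it is practical. The best dependence on the number of moves remains open, as does learning when neighboring types are correlated in ways that the percepts do not explain.
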